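# The degree of a causal noise filter and the gap in the spectral criterion for invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lassalle bounded the mass of the Tsirelson spectral measure of the output of a causal filter. Under a Girsanov hypothesis, he showed that equality characterizes the filters with a real-time inverse. We determine the gap in this bound for invertible filters when that hypothesis is removed. The main result is an integrality theorem: the Jacobian of any adapted shift of Wiener space with almost surely finite energy is $D$ times its Doléans-Dade exponential, where $D$ is a random positive integer or $+\infty$. For an invertible filter with square integrable output density $f$, the ratio of the two sides of Lassalle's bound is an average of $D$. Every law on the positive integers is the law of $D$ for some invertible filter preserving the Wiener measure. For invertible filters with $1/f\in L^q$, $0<q\le\infty$, we find the critical exponential moment of the energy above which the gap must vanish. It decreases from Novikov's constant $1/2$ to $1/8$ as $q$ grows. The integrality theorem also applies to the innovation problem.

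**Keywords:** noise filtering, adapted shifts, Tsirelson's spectral measure, all-pass filters, innovation.

**Mathematics Subject Classification:** 60H30; 60G35; 60G44.

## 1. Introduction

A causal noise filter turns a Brownian motion $B$ on $[0,1]$ into an observation $Y=F(B)=B+u(B)$. Here $u=\int_0^\cdot\dot u_s\,ds$ is adapted, and its energy $A_1=\int_0^1\dot u_s^2\,ds$ is almost surely finite. Let $f$ be the density of the law of $Y$ with respect to the Wiener measure $\mu$, and let $\Lambda_1=\exp(-\int_0^1\dot u\,dB-A_1/2)$. Assume that $E[A_1]<\infty$, that $f\in L^2(\mu)$, and that
$$E[\Lambda_1]=1. \tag{G}$$
Lassalle [7, Theorem 4.1] proved that the total mass of the Tsirelson spectral measure $\rho_f$ then satisfies
$$\rho_f(J([0,1]))\le R:=E[1/\Lambda_1]. \tag{1.1}$$
Equality holds exactly when $F$ has a *realizable* inverse, that is, one which recovers $B$ in real time. His proof goes through the causal Monge-Ampère equation $f(Y)\Lambda_1=1$ of Feyel, Üstünel and Zakai [3].

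Under (G), every measurable inverse is realizable [16, Theorem 3], so equality in (1.1) also decides whether the filter loses information. This paper studies the limits of that criterion, through two questions.

1. Without (G), which gaps can occur in (1.1) for an invertible filter, and which integrability conditions force the gap to vanish?
2. When the innovation conjecture fails, what probability can the innovation assign to the true observation path?

Both answers rest on Theorem 3.1. Let $p$ be the mass that the conditional law of $B$ given $Y$ assigns to the true input, so that $1/(p\,f(Y))$ is the measure-theoretic Jacobian of $F$. With no regularity assumption on $u$, and without (G), we prove that
$$p\,f(Y)\,\Lambda_1=\frac1D,\qquad D\in\{1,2,3,\dots\}\cup\{\infty\}\quad\text{a.s.} \tag{1.2}$$
We call $D$ the *degree* of the filter. It equals $1$ almost surely if and only if there is a realizable inverse.

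For question 1, Theorem 4.1 shows that for an invertible filter with $f\in L^2(\mu)$, the ratio of the two sides of (1.1) is an average of $D$. Theorem 4.2 shows that integrality is the only constraint on the law of $D$, even among invertible filters whose output is a Brownian motion. These are nonlinear analogues of the all-pass filters of time series analysis (see [6] for the linear theory).

Theorem 4.3 gives the integrability threshold. For $0<q\le\infty$, put
$$c_q=\frac12\Big(1+\sqrt{\tfrac{q}{1+q}}\Big)^{-2},\qquad c_\infty=\frac18 .$$
If $F$ is invertible, $1/f\in L^q(\mu)$, and $E[e^{cA_1}]<\infty$ for some $c>c_q$, then the inverse is realizable. At $c=c_q$ this is false.

For question 2, Corollary 5.1 treats signals of finite mean energy. It shows that every atom of the conditional law of the observation given its innovation has mass $1/n$ for some integer $n$.

The closest earlier work is the following. When $u$ is continuously differentiable along the Cameron-Martin space, its Carleman-Fredholm determinant equals $1$ [16, Theorem 2]. Formula (1.2) identifies what replaces this factor for measurable drifts. In discrete time, Brossard and Leuridan [1, Théorème 3] proved that the law of a Markov chain indexed by $\mathbb Z$, given its innovations and its tail field, is diffuse or uniform on a finite set. We borrow their idea of studying the measurability of the mass of the true trajectory. In continuous time, information can be lost at random instants and the conditional law need not be uniform. The additional ingredient is the predictability of Brownian stopping times. The sources of our construction are given in Section 4.2, and Remark 4.1 compares it with Üstünel's entropy criterion [13, 15].

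Section 2 fixes the notation, and Section 3 constructs the degree. Sections 4 and 5 treat the two questions. Section 6 draws the consequence for the probability that the spectral set is empty.

## 2. Preliminaries and notation

### 2.1. Paths and filtrations

Let $\Omega$ be the space of continuous real paths on $[0,1]$ vanishing at $0$, and let $B$ be the canonical process. Unless another measure is named, $P=\mu$ and $E$ is its expectation. We write $\mathbb N=\{1,2,\dots\}$.

For a path $b$, put $b^t=b(\cdot\wedge t)$ and $C_t(b)=\{b':b'^t=b^t\}$. Let $\mathcal F_t^0=\sigma(B^t)$, let $(\mathcal F_t^\lambda)$ be its usual augmentation under a probability $\lambda$, and let $\mathcal F_t=\mathcal F_t^\mu$. The augmented filtration of a process $X$ is $(\mathcal G_t^X)$. We use two standard properties of the Brownian filtration ([9, Chapters III and V], [2, Chapter IV]).

**(B1)** Every $\mathcal F^0_{t+}$-measurable variable is $\mu$-a.s. equal to an $\mathcal F_t^0$-measurable one. Hence $\mathcal G_t^X$ is the completion of $\sigma(X^t)$ whenever the law of $X$ is absolutely continuous with respect to $\mu$.

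**(B2)** Let $T$ be an $(\mathcal F_t)$-stopping time. There is a Borel set of full $\mu$-measure such that, for all $b,b'$ in this set and all $t$,
$$b^t=b'^t\ \Longrightarrow\ \big(T(b)\le t\iff T(b')\le t\big).$$

To see (B2), recall that $T$ is predictable. The process $1_{\{T\le t\}}$ is therefore indistinguishable from an $(\mathcal F_t^0)$-predictable process, whose value at time $t$ is constant on each $C_t(b)$.

For random paths $X$ and $X'$, we write $\operatorname{at}(X\mid X')$ for the mass that a regular conditional law of $X$ given $X'$ assigns to the point $X$.

### 2.2. Spectral measures

For $g\in L^2(\mu)$, the spectral measure $\rho_g$ is a finite measure on the compact subsets of $[0,1]$ (see [12, 7]). With $J([0,t])=\{K:K\subset[0,t]\}$, we need only the identities
$$\rho_g(J([0,1]))=\int g^2\,d\mu,\qquad \rho_g(\{\emptyset\})=\Big(\int g\,d\mu\Big)^2 .$$

### 2.3. Filters and their inverses

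A *filter* is a map $F=\mathrm{Id}+u$, where $\dot u$ is $(\mathcal F_t)$-predictable and $A_1<\infty$ a.s. We put
$$Y=F(B),\qquad A_t=\int_0^t\dot u_s^2\,ds,\qquad \Lambda_t=\exp\Big(-\int_0^t\dot u_s\,dB_s-\frac{A_t}2\Big).$$
The law $\nu$ of $Y$ is absolutely continuous with respect to $\mu$ [5]. Let $f=d\nu/d\mu$ and $f_t=E_\mu[f\mid\mathcal F_t^0]$, and let $H(\nu|\mu)=E[\log f(Y)]$ be the relative entropy. The filters of [7] are those of finite mean energy, $E[A_1]<\infty$.

The filter is *invertible* if $B=V(Y)$ a.s. for some Borel map $V$. It has a *realizable inverse* if $B$ is adapted to $(\mathcal G_t^Y)$.

## 3. The degree of a noise filter

By convention, every element of $\mathbb N\cup\{\infty\}$ divides $\infty$.

**Proposition 3.1.** *Let $\lambda\ll\mu$ be a probability on $\Omega$, and let $\beta$ be an $(\mathcal F_t^\lambda)$-Brownian motion under $\lambda$. Put $\pi_t=\operatorname{at}(B^t\mid\beta^t)$, computed under $\lambda$. Then $(\pi_t)$ has a version such that, $\lambda$-a.s., for all $s\le t$, the number $1/\pi_t$ belongs to $\mathbb N\cup\{\infty\}$ and $1/\pi_s$ divides $1/\pi_t$.*

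**Proof.** Take a Borel version of $\beta:\Omega\to\Omega$ and a regular conditional law $k(y,\cdot)$ of $B$ given $\beta=y$. The increments of $\beta$ after $t$ are independent of $\mathcal F_t^\lambda$. Conditioning $B^t$ on $\beta$ or on $\beta^t$ thus gives the same law, and we may take
$$\pi_t(b)=k\big(\beta(b),C_t(b)\big).$$
For every $b$, this is a nonincreasing function of $t$ with $\pi_0=1$. By (B1), each $\pi_t$ is $\lambda$-a.s. equal to an $\mathcal F_t^0$-measurable variable $\tilde\pi_t$.

We first find a Borel set $\Omega_0$ with $\lambda(\Omega_0)=1$ such that
$$b,b'\in\Omega_0,\quad t<1,\quad b^t=b'^t\quad\Longrightarrow\quad \pi_{t+}(b)=\pi_{t+}(b'). \tag{3.1}$$
For rational $a>0$, let
$$T_a=\inf\{r\in\mathbb Q\cap[0,1]:\tilde\pi_r<a\},\qquad\inf\emptyset=\infty .$$
This is an $(\mathcal F_t)$-stopping time. Let $\Omega_0$ be the set on which $\tilde\pi_r=\pi_r$ for all rational $r$ and the conclusion of (B2) holds for all $T_a$. On $\Omega_0$, monotonicity gives
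$$\pi_{t+}=\inf\{a\in\mathbb Q:\ a>0,\ T_a\le t\}\qquad(t<1),$$
and (3.1) follows.

For almost every $y$, the measure $k(y,\cdot)$ is carried by $\Omega_y=\Omega_0\cap\{\beta=y\}$. Fix such a $y$, a path $b\in\Omega_y$, and a time $t$ with $\pi_t(b)>0$.

For $s<t$, call two paths of $C_s(b)\cap\Omega_y$ equivalent if they agree on $[0,r]$ for some $r>s$. The class of $b'$ is $\Omega_y\cap\bigcup_{r>s}C_r(b')$, so its mass is $\pi_{s+}(b')$. By (3.1), all classes have the same mass $\pi_{s+}(b)\ge\pi_t(b)>0$. Their number $n_s$ is therefore finite, and
$$\pi_s(b)=n_s\,\pi_{s+}(b).$$
In particular, $n_s\ge2$ for at most $\log_2(1/\pi_t(b))$ times $s<t$.

Now let $b'\in\Omega_y\setminus C_t(b)$, and let $s<t$ be the last time such that $b'^s=b^s$. At that time $b$ and $b'$ lie in different classes, so $n_s\ge2$. Thus, for $r\le t$, the set $C_r(b)\cap\Omega_y$ changes only immediately after these finitely many times. It follows that
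$$\frac1{\pi_r(b)}=\prod_{s<r}n_s\qquad\text{for all } r\le t .$$
This proves both assertions. $\square$

**Theorem 3.1.** *Let $F$ be any filter. Put $p_t=\operatorname{at}(B^t\mid Y^t)$, and define $D_t$ by*
$$p_t\,f_t(Y)\,\Lambda_t=\frac1{D_t}. \tag{3.2}$$
*Write $D=D_1$.*

*(i) For all $s\le t$, almost surely, $D_t\in\mathbb N\cup\{\infty\}$ and $D_s$ divides $D_t$.*

*(ii) There is a $(\mathcal G_t^Y)$-adapted process $\widehat B$ such that, for each $t$, $\widehat B=B$ on $[0,t]$ almost surely on the event $\{D_t=1\}$.*

*(iii) $F$ has a realizable inverse if and only if $D=1$ a.s.*

**Proof.** Let $\mu_t$ be the law of $B^t$, and let $P_t(y,db)$ be the conditional law of $B^t$ given $Y^t=y$. Regard $\Lambda_t$ and $A_t$ as Borel functions of $B^t$, and put
$$\Gamma_t(y,db)=f_t(y)\Lambda_t(b)P_t(y,db).$$
Then $1/D_t=\Gamma_t(Y^t,\{B^t\})$. For every Borel $\varphi\ge0$,
$$E\big[\Lambda_t\,\varphi(B^t,Y^t)\big]=\int\mu_t(dy)\int\Gamma_t(y,db)\,\varphi(b,y). \tag{3.3}$$

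Suppose first that (G) holds. By Girsanov's theorem, $Y$ is an $(\mathcal F_t)$-Brownian motion under $\lambda=\Lambda_1\mu$, and $\lambda$ is equivalent to $\mu$. By (3.3), $\Gamma_t$ is the conditional law of $B^t$ given $Y^t$ under $\lambda$. Proposition 3.1 gives (i).

In general, consider the filter with drift $\dot u_s1_{\{A_s<N\}}$, and mark the objects attached to it by $(N)$. Its energy is at most $N$, so it satisfies (G). On $E_N=\{A_t<N\}$, the two filters have the same output and the same exponential up to time $t$.

By (3.3), for $\mu_t$-almost every $y$, the measures $\Gamma_t(y,\cdot)$ and $\Gamma_t^{(N)}(y,\cdot)$ therefore have the same restriction to $E_N$. The law of $Y^t$ is absolutely continuous with respect to $\mu_t$, so $D_t=D_t^{(N)}$ a.s. on $E_N$. Letting $N\to\infty$ proves (i). It also shows that $\Gamma_t(y,\cdot)$ has total mass at most $1$ for almost every $y$.

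For (ii), let $r$ be rational. If $\Gamma_r(Y^r,\cdot)$ is the unit mass at a path $b$, put $\xi_r=b(r)$, and otherwise put $\xi_r=0$. This variable is $\mathcal G_r^Y$-measurable. Since the total mass is at most $1$, it equals $B_r$ on $\{D_r=1\}$. Let $\widehat B_0=0$, and let $\widehat B_s$ be the limit of $\xi_r$ as $r\uparrow s$, or $0$ if there is no finite limit. On $\{D_t=1\}$ we have $D_r=1$ for all rational $r\le t$ by (i), which proves (ii).

If $D=1$ a.s., then (ii) provides a realizable inverse. Conversely, suppose that $B$ is adapted to $(\mathcal G_t^Y)$. Then $\dot u_s=v_s(Y)$ for an $(\mathcal F_t^0)$-predictable functional $v$. The outputs $Y$ and $Y^{(N)}$ agree until $A$ reaches $N$, so
$$\dot u_s^{(N)}=v_s(Y^{(N)})\,1_{\{\int_0^s v_r(Y^{(N)})^2dr<N\}} .$$
Hence $B$ is a function of $Y^{(N)}$. The conditional law $\Gamma_1^{(N)}$ is then a Dirac mass, so $D^{(N)}=1$ for every $N$, and $D=1$. $\square$

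## 4. First application: invertible filters

### 4.1. The exact gap

**Theorem 4.1.** *Let $F$ be an invertible filter with inverse $V$. Then*
$$f(Y)\Lambda_1=\frac1D,\qquad D\in\mathbb N\quad\text{a.s.} \tag{4.1}$$

*(i) If $f\in L^2(\mu)$, then*
$$R=\int (D\circ V)\,f^2\,d\mu\ \ge\ \rho_f(J([0,1]))+E\big[f(Y)1_{\{D\ge2\}}\big].$$
*In particular (1.1) holds, with equality if and only if the inverse is realizable.*

*(ii) If $E[A_1]<\infty$, then*
$$\tfrac12E[A_1]-H(\nu|\mu)=E[\log D]\ \ge\ (\log2)\,P(D\ge2).$$

*(iii) If (G) holds, then $D=1$ a.s.*

**Proof.** Invertibility gives $p_1=1$, and $f(Y)\Lambda_1>0$ a.s. Hence (4.1) follows from Theorem 3.1.

We get $R=E[Df(Y)]=\int(D\circ V)f^2\,d\mu$, while $\rho_f(J([0,1]))=E[f(Y)]$. With Theorem 3.1(iii), this proves (i).

For (ii), take expectations in
$$\log D+\log f(Y)=\int_0^1\dot u\,dB+\frac{A_1}2 .$$
This is legitimate because $\log D\ge0$ and the negative part of $\log f(Y)$ is integrable.

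Under (G), $\Gamma_1(y,\cdot)$ is a probability carried by $\{V(y)\}$, which gives (iii). $\square$

Assertion (iii) recovers the result of [16] quoted in the introduction. Assertions (i) and (ii) are stability estimates, since the real-time estimator $\widehat B$ is exact outside $\{D\ge2\}$.

### 4.2. Filters of every degree

We build a filter that hides a digit during $[0,1/2]$ and transmits it during $[1/2,1]$. The first stage is a finite-valued version of Tsirelson's drift [11], followed by passage to the innovation. Üstünel [14, Example 2.18] used that passage to obtain a non-invertible filter preserving $\mu$. The second stage transmits the receiver's estimation error, as in the feedback scheme of Schalkwijk and Kailath [10], and uses a modified Wonham equation [17]. That feedback permits error-free transmission with finite mean energy is known [8]. Here we must also show that exactly one digit is lost, and control the exponential moments of the energy.

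Fix $n\ge2$. Let $[x]\in\{0,\dots,n-1\}$ be the residue of $\lfloor x\rfloor$ modulo $n$. For $k\ge1$, put
$$t_k=2^{-k},\qquad I_k=(t_{k+1},t_k],\qquad \eta_k(z)=\frac{z(t_k)-z(t_{k+1})}{t_k-t_{k+1}} .$$
Define
$$\sigma_k=[\eta_{k+1}(B)],\qquad S_t=\sigma_k\ \ (t\in I_k),\qquad Z_t=B_t+\int_0^tS_r\,dr\quad(t\le 1/2).$$
Since $\eta_{k+1}(Z)=\eta_{k+1}(B)+\sigma_{k+1}$, we have
$$\sigma_k+\sigma_{k+1}\equiv[\eta_{k+1}(Z)]\pmod n. \tag{4.2}$$

Let $z$ be a $1/3$-Hölder path and $j\in\{0,\dots,n-1\}$. Let $s^{j,k}(z)$ be the step function on $(0,t_k]$ that equals $j$ on $I_k$, and whose values on the intervals $I_i$, $i>k$, are the digits determined by (4.2) with $z$ in place of $Z$. It depends on $z$ only through the digits $[\eta_i(z)]$, $i>k$. For $t\in I_k$, put
$$L_t^j(z)=\exp\Big(\int_0^ts^{j,k}\,dz-\frac12\int_0^t(s^{j,k})^2\,dr\Big),\qquad w_t^j=\frac{L_t^j}{\sum_iL_t^i},\qquad m_t=\sum_jj\,w_t^j .$$
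The integral against $dz$ is a series over the intervals $I_i$. It converges absolutely, and
$$|\log L_t^j(z)|\le C(z)\,t^{1/3}. \tag{4.3}$$
On $[0,1/2]$ our filter is
$$Y=\Psi(Z):=Z-\int_0^\cdot m_r(Z)\,dr .$$
Its drift $\dot u=S-m(Z)$ is bounded by $n$.

**Lemma 4.1.** *Let $0<t\le1/2$.*

*(a) $w_t^j(Z)=P(S_t=j\mid\mathcal G_t^Z)$, and $Y$ is a Brownian motion on $[0,1/2]$.*

*(b) $\mathcal G_t^Y=\mathcal G_t^Z$.*

*(c) $w_t^{S_t}(Z)\,\Lambda_t=1/n$ a.s.*

**Proof.** (a) Let
$$Q=\exp\Big(-\int_0^{1/2}S\,dB-\frac12\int_0^{1/2}S^2\,dr\Big)\mu .$$
Under $Q$, the process $Z$ is an $(\mathcal F_t)$-Brownian motion. We claim that under $Q$ each $\sigma_k$ is uniform and independent of $Z$.

For $K>k$, let $\mathcal H_K$ be generated by the increments of $Z$ on $[t_{K+1},1/2]$. By (4.2), $\sigma_k$ is congruent to $(-1)^{K-k}\sigma_K$ plus an $\mathcal H_K$-measurable integer. The digit $\sigma_K$ is $\mathcal F_{t_{K+1}}$-measurable, hence $Q$-independent of $\mathcal H_K$.

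Under $\mu$, the variable $\eta_{K+1}(B)$ is Gaussian with variance $2^{K+2}$, so $\sigma_K$ is asymptotically uniform. The same holds under $Q$, whose density on $\mathcal F_{t_{K+1}}$ tends to $1$ in $L^1$. Thus $Q(\sigma_k=j\mid\mathcal H_K)\to1/n$. Since $\mathcal H_K$ increases to $\sigma(Z)$, the claim follows.

On $\mathcal F_t$ we have $d\mu/dQ=L_t^{S_t}(Z)$, and Bayes' formula gives the first assertion. Hence $m_t(Z)=E[S_t\mid\mathcal G_t^Z]$. So $Y$ is the innovation of $Z$, and it is a Brownian motion [4].

(b) Put $\bar n=(n-1)/2$. By (4.3), $m_r(Z)=\bar n+O(r^{1/3})$, so almost surely
$$\eta_k(Z)=\eta_k(Y)+\bar n+O(2^{-k/3}).$$
The variable $\eta_k(Y)$ is Gaussian with variance at least $1$. The probability that $\eta_k(Y)+\bar n$ lies within $2^{-k/4}$ of an integer is therefore $O(2^{-k/4})$. By the Borel-Cantelli lemma, $Z|_{[0,t]}$ belongs a.s. to the Borel set $G_t$ of $1/3$-Hölder paths $z$ on $[0,t]$ such that
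$$[\eta_k(z)]=[\eta_k(\Psi z)+\bar n]\quad\text{for all large }k .$$

We show that $\Psi$ is injective on $G_t$. Let $z,z'\in G_t$ with $\Psi z=\Psi z'$. For some $k$ we have $[\eta_i(z)]=[\eta_i(z')]$ for all $i>k$. The step functions $s^{j,i}$, $i\ge k$, are then the same for both paths.

Moreover $z-z'=\int_0^\cdot(m_s(z)-m_s(z'))\,ds$, and $m$ is an $n$-Lipschitz function of $(\log L^j)_j$ for the maximum norm. Hence
$$|m_r(z)-m_r(z')|\le n^2\int_0^r|m_s(z)-m_s(z')|\,ds\qquad(r\le t_k\wedge t).$$
By Gronwall's lemma, $z=z'$ on $[0,t_k\wedge t]$. If $t_k<t$, then $\eta_k(z)=\eta_k(z')$, and we repeat the argument with $k-1$. After finitely many steps, $z=z'$ on $[0,t]$.

By the Lusin-Souslin theorem, the restriction of $\Psi$ to $G_t$ has a Borel inverse. This proves (b).

(c) Inside each $I_k$ we have $dL^j=jL^j\,dZ$, so Itô's formula gives $dw^j=w^j(j-m)\,dY$. At the endpoints the numbers $L^j$ are only permuted, and $L_t^{S_t}$ and $\sum_jL_t^j$ are continuous. Therefore
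$$d\log w_t^{S_t}=\dot u_t\,dY_t-\tfrac12\dot u_t^2\,dt=-d\log\Lambda_t .$$
By (4.3), $w_t^{S_t}\to1/n$ as $t\to0$. $\square$

We now define the second stage. Fix $\gamma\in(0,1]$, and put
$$\sigma=\sigma_1=S_{1/2},\qquad a=1-\frac\gamma2,\qquad \kappa=\frac{1-\gamma}2 .$$
Starting from $w_{1/2}=w_{1/2}(Z)$, solve on $[1/2,1)$ the system
$$dw_t^j=\gamma\,w_t^jv_t^j\,dY_t,\qquad dY_t=dB_t+v_t^\sigma\,dt,\qquad v_t^j=\frac{j-m_t}{1-t},\qquad m_t=\sum_jj\,w_t^j . \tag{4.4}$$
The coefficients are locally Lipschitz in $w$. Each $w^j$ is a stochastic exponential and stays positive. The quantity $1-\sum_jw^j$ solves a linear equation with initial value $0$, so it vanishes. The system therefore has a unique strong solution on $[1/2,1)$.

The same argument applies to the first equation alone, driven by $Y$. Together with Lemma 4.1(b), this shows that $w$ is an adapted functional of $Y$. We denote the resulting map $B\mapsto Y$ by $F_{n,\gamma}$.

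**Proposition 4.1.** *The map $F_{n,\gamma}$ is an invertible filter with $D=n$ a.s. Its output law is equivalent to $\mu$, its density $f$ has moments of all orders, and*
$$E\big[e^{a^2A_1/2}\big]<\infty,\qquad f(Y)\ge e^{-\kappa A_1}\quad\text{a.s.} \tag{4.5}$$
*If $\gamma=1$, then $Y$ is a Brownian motion. For all $s>0$ and $t<1$, the path $B^s$ is not $\mathcal G_t^Y$-measurable.*

**Proof.** For $1/2\le t<1$, put
$$A_t^j=\int_{1/2}^t(v^j_r)^2\,dr,\qquad M_t^j=\exp\Big(\int_{1/2}^tv^j\,dY-\frac{A_t^j}2\Big).$$
Itô's formula gives
$$\frac1\gamma\log\frac{w_t^j}{w_{1/2}^j}=\int_{1/2}^tv^j\,dY-\frac\gamma2A_t^j,\qquad M_t^j=\Big(\frac{w_t^j}{w_{1/2}^j}\Big)^{1/\gamma}e^{-\kappa A_t^j}. \tag{4.6}$$

*Energy.* For $j=\sigma$, the first identity and the bound $w_t^\sigma<1$ give
$$\int_{1/2}^tv^\sigma\,dB+aA_t^\sigma<\ell:=\frac1\gamma\log\frac1{w_{1/2}^\sigma}.$$
By the Dambis-Dubins-Schwarz theorem, $A_1^\sigma$ is at most the first passage time $T$ at level $\ell$ of a Brownian motion with drift $a$ that is independent of $\mathcal F_{1/2}$. The classical identity $E[e^{a^2T/2}\mid\ell]=e^{a\ell}$ yields
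$$E\big[e^{a^2A_1^\sigma/2}\,\big|\,\mathcal F_{1/2}\big]\le(w_{1/2}^\sigma)^{-a/\gamma}.$$
By Lemma 4.1(c), $1/w_{1/2}^\sigma=n\Lambda_{1/2}$, and this has all moments because the first stage has bounded drift. Since $A_1\le n^2+A_1^\sigma$, the first part of (4.5) follows. In particular $F_{n,\gamma}$ is a filter.

*Invertibility.* Let $j\ne\sigma$. The difference $v^j-v^\sigma=(j-\sigma)/(1-t)$ is not square integrable, so $A_1^j=\infty$. As $t\to1$, we have $\int v^j\,dB=o(A_t^j)$ by the law of large numbers for martingales, and $\int v^jv^\sigma\,dr=o(A_t^j)$ by the Cauchy-Schwarz inequality. By (4.6), $w_t^j\to0$.

Hence $w_t^\sigma\to1$, so $Y$ determines $\sigma$. By Lemma 4.1(b), it then determines $S=s^{\sigma,1}(Z)$, the whole drift, and $B=Y-u$.

*Output law.* Fix $t\in[1/2,1)$ and let $Q'=(M_t^\sigma)^{-1}\mu$. This probability agrees with $\mu$ on $\mathcal F_{1/2}$. Under $Q'$, the increments of $Y$ on $[1/2,t]$ are Brownian and independent of $\mathcal F_{1/2}$.

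By Lemma 4.1, $Y$ is thus a $Q'$-Brownian motion on $[0,t]$, and $Q'(\sigma=j\mid\mathcal G_t^Y)=w_{1/2}^j$. Consequently
$$f_t(Y)=\sum_jw_{1/2}^jM_t^j,\qquad P(\sigma=j\mid\mathcal G_t^Y)=\frac{w_{1/2}^jM_t^j}{f_t(Y)}>0 . \tag{4.7}$$
So $\sigma$ is not $\mathcal G_t^Y$-measurable. By (4.2), $B^s$ and $Z$ together determine $\sigma$ for any $s>0$. This proves the last assertion of the proposition.

If $\gamma=1$, then (4.6) and (4.7) give $f_t=\sum_jw_t^j=1$. For general $\gamma$, letting $t\to1$ gives
$$f(Y)=w_{1/2}^\sigma M_1^\sigma=(w_{1/2}^\sigma)^{1-1/\gamma}\,e^{-\kappa A_1^\sigma}.$$
This proves the second part of (4.5) and shows that $f$ has all moments. Since $\Lambda_1=\Lambda_{1/2}/M_1^\sigma$, we also obtain
$$f(Y)\Lambda_1=w_{1/2}^\sigma\Lambda_{1/2}=\frac1n,$$
that is, $D=n$.

It remains to show that $f>0$ $\mu$-a.e. Evaluate the functional $w$ along a Brownian path in place of $Y$. It is then a bounded martingale on $[1/2,1)$. So it converges, and
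$$\int_{1/2}^1\frac{(w_t^j)^2(j-m_t)^2}{(1-t)^2}\,dt<\infty\qquad\text{for every }j .$$
Choose an index $j$ for which the limit of $w^j$ is positive. Then $w^j$ is bounded away from $0$, so $A_1^j<\infty$. By (4.6) and (4.7), $f\ge w_{1/2}^jM_1^j>0$. $\square$

**Theorem 4.2.** *Let $\alpha$ be a probability on $(0,\infty)$. There exists an invertible filter whose output is a Brownian motion, and for which $1/\Lambda_1$ has law $\alpha$, if and only if $\alpha(\mathbb N)=1$. In that case the filter can be chosen with finite mean energy if and only if $\sum_n\alpha(\{n\})\log n<\infty$.*

**Proof.** When $f=1$, (4.1) reads $1/\Lambda_1=D$. Both conditions are therefore necessary, by Theorem 4.1.

Conversely, let the filter be the identity on $[0,1/2]$, and let $N$ be a function of $B_{1/2}$ with law $\alpha$. Apply $F_{N,1}$, transported to $[1/2,1]$ by Brownian scaling, to the remaining increments. Here $F_{1,1}$ denotes the identity.

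By Proposition 4.1, this filter is invertible, its output is a Brownian motion, and $\Lambda_1=1/N$. By Theorem 4.1(ii) applied to each $F_{n,1}$, we have $E[A_1\mid N]=2\log N$. $\square$

All these filters have the same spectral measure $\rho_f=\delta_\emptyset$ as the identity, while $R$ is the mean of $\alpha$. When $\alpha$ is carried by $\{1,2\}$, both inequalities of Theorem 4.1 are equalities.

**Remark 4.1.** Under (G), Üstünel [13] proved that a filter of finite mean energy is invertible if and only if $H(\nu|\mu)=\frac12E[A_1]$. Theorem 2 of the arXiv version of [15] states this without (G), for left inverses that are only required to be measurable. The filter $F_{2,1}$ has $H(\nu|\mu)=0$ and $\frac12E[A_1]=\log2$, so the necessity part of that statement requires an adapted inverse. Theorem 4.1(ii) supplies the missing term.

**Remark 4.2.** Consider the estimation problem of [7], in which one observes $Y^h=F(B+h)$ for an unknown Cameron-Martin signal $h$. For $F_{n,\gamma}$, the path $V(Y^h)=B+h$ is an unbiased estimator of $h$. But for $s>0$ and $t<1$, the values $h_r$, $r\le s$, cannot all be estimated without bias from the observation on $[0,t]$.

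Indeed, suppose that $T(Y^h)$ is integrable with mean $h_r$ for every $h$. The Cameron-Martin formula gives $E[(T(Y)-B_r)\exp(\int\dot h\,dB)]=0$ for every $h$. Uniqueness of finite-dimensional Laplace transforms then gives $T(Y)=B_r$ a.s. By Proposition 4.1, this is impossible for some $r\le s$.

### 4.3. The critical exponential moment

For $0<q<\infty$, put $a_q=\big(1+\sqrt{q/(1+q)}\big)^{-1}$, and put $a_\infty=1/2$. Then $c_q=a_q^2/2$. With $r=1+q$ and $1/\infty=0$,
$$\frac{a_q^2}{r}=2a_q-1 . \tag{4.8}$$

**Theorem 4.3.** *Let $0<q\le\infty$.*

*(i) Let $F$ be an invertible filter with $1/f\in L^q(\mu)$, and suppose that $E[e^{cA_1}]<\infty$ for some $c>c_q$. Then (G) holds and the inverse is realizable.*

*(ii) There is an invertible filter with $f\in L^2(\mu)$, $1/f\in L^q(\mu)$ and $E[e^{c_qA_1}]<\infty$ that has no realizable inverse. It satisfies $R=2\rho_f(J([0,1]))$.*

**Proof.** (i) By (4.1), $\Lambda_1\le1/f(Y)$. Hence $\Lambda_1\in L^r$: it is bounded if $q=\infty$, and otherwise $E[f(Y)^{-r}]=\int f^{-q}\,d\mu$.

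We use analytic continuation in the parameter of the exponential martingale. For $z=x+iy$, let
$$\mathcal E_z=\exp\Big(-z\int_0^1\dot u\,dB-\frac{z^2}2A_1\Big),\qquad\text{so that}\qquad|\mathcal E_z|=\Lambda_1^x\,e^{(x-x^2+y^2)A_1/2}.$$
For $0<x<r$, Hölder's inequality gives
$$E|\mathcal E_z|\le\|\Lambda_1\|_r^x\ E\Big[\exp\Big(\frac{x-x^2+y^2}{2(1-x/r)}\,A_1\Big)\Big]^{1-x/r}.$$
By (4.8),
$$a_q^2(1-x/r)-(x-x^2)=(x-a_q)^2\ge0 .$$
The coefficient of $A_1$ is therefore at most $c_q+y^2/(2(1-x/r))$. For small $\varepsilon>0$, this is at most $c$ on the rectangle $0<x<1+\varepsilon$, $|y|<\varepsilon$.

So $E|\mathcal E_z|$ is bounded on this rectangle. By Cauchy's formula and Fubini's theorem, $z\mapsto E[\mathcal E_z]$ is holomorphic there. By Novikov's criterion, it equals $1$ for small real $z>0$. It thus equals $1$ at $z=1$, which is (G). Theorems 4.1(iii) and 3.1(iii) complete the proof.

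(ii) Take $F_{2,\gamma}$ with $\gamma=2-2a_q\in(0,1]$. Then $a=a_q$, so $E[e^{c_qA_1}]<\infty$ by (4.5).

If $q=\infty$, then $\gamma=1$ and $f=1$. If $q<\infty$, then $\kappa=a_q-1/2$, and (4.8) gives $r\kappa=c_q$. Since $f>0$ $\mu$-a.e.,
$$\int f^{-q}\,d\mu=E[f(Y)^{-r}]\le E[e^{c_qA_1}]<\infty .$$
Finally, $f\in L^2(\mu)$ and $D=2$ by Proposition 4.1, and Theorem 4.1(i) gives the remaining assertions. $\square$

With no assumption on $1/f$, the condition $E[e^{A_1/2}]<\infty$ makes every inverse realizable, by Novikov's criterion. No smaller constant does, because $c_q\to1/2$ as $q\to0$.

At the other end, consider an invertible filter that preserves $\mu$ and is not the identity. It must have $E[e^{cA_1}]=\infty$ for every $c>1/8$, since otherwise $\Lambda$ would be a martingale with $\Lambda_1=1$, forcing $u=0$. For $F_{n,1}$ this moment is finite at $c=1/8$.

## 5. Second application: the innovation problem

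In this section, an *observation* is a process $X=W+\int_0^\cdot\xi_s\,ds$ on an arbitrary filtered probability space. Here $W$ is a Brownian motion of the filtration, and the signal $\xi$ is progressively measurable with $E\int_0^1\xi_s^2\,ds<\infty$. The outputs of the filters of [7] are special cases. The innovation
$$\widehat W=X-\int_0^\cdot E[\xi_s\mid\mathcal G_s^X]\,ds$$
is a $(\mathcal G_t^X)$-Brownian motion [4]. The innovation conjecture on $[0,t]$ asserts that $\mathcal G_s^{\widehat W}=\mathcal G_s^X$ for all $s\le t$.

**Corollary 5.1.** *Let $X$ be an observation and let $t\in[0,1]$. Almost surely, every atom of the conditional law of $X^t$ given $\widehat W^t$ has a mass of the form $1/n$ with $n\in\mathbb N$. In particular, this law is either a Dirac mass or has no atom heavier than $1/2$. The innovation conjecture holds on $[0,t]$ if and only if the first case occurs almost surely.*

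*For every $n$ there is an observation with bounded signal whose conditional law at $t=1$ is almost surely uniform on $n$ paths.*

**Proof.** The law $\lambda$ of $X$ is absolutely continuous with respect to $\mu$ [5]. We can write $\widehat W=\beta(X)$, where $\beta$ is an $(\mathcal F_t^\lambda)$-Brownian motion under $\lambda$. By Proposition 3.1, $1/\operatorname{at}(X^t\mid\widehat W^t)$ belongs a.s. to $\mathbb N\cup\{\infty\}$. An almost sure event has conditional probability one, so this holds at every atom of almost every conditional law.

If the conditional law at time $t$ is a.s. a Dirac mass, then by divisibility the same is true at each $s\le t$. This is the innovation conjecture on $[0,t]$. The converse is immediate.

For the last assertion with $n\ge2$, use the probability $Q$ from the proof of Lemma 4.1, with $S=0$ after time $1/2$. Under $Q$, the process $B=Z-\int_0^\cdot S_r\,dr$ is an observation with noise $Z$. Its signal is adapted to $B$, so its innovation is $Z$. Given $Z$, the digit $\sigma_1$ is uniform, and it labels the $n$ possible paths of $B$. For $n=1$, take $\xi=0$. $\square$

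**Remark 5.1.** Unlike in [1], the atoms need not have equal masses. Take $n=2$ in the last example, and start a second copy of the drift $S$ at time $1/2$ only if $\sigma_1=0$. Under the corresponding Girsanov measure, the three atoms have masses $1/2$, $1/4$ and $1/4$.

## 6. The normalized spectral measure and the empty set

For $f\in L^2(\mu)$, let $\mathbb P_\nu=\rho_f/\|f\|_2^2$ be the law of the spectral random set. Under the hypotheses of (1.1), Lassalle [7, Corollary 6.1] proved that $\mathbb P_\nu(\{\emptyset\})\ge1/R$. For invertible filters, the degree gives the exact form of this bound.

**Corollary 6.1.** *Let $F$ be an invertible filter with $f\in L^2(\mu)$ and $R<\infty$. Then*
$$\mathbb P_\nu(\{\emptyset\})=\frac1R\int(D\circ V)\,\frac{f^2}{\|f\|_2^2}\,d\mu\ \ge\ \frac dR ,$$
*where $d=\lim_{k\to\infty}D_{1/k}$ is a deterministic positive integer. Equality is attained for every value of $d$.*

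*In particular, either $\widehat B$ recovers the input in real time on an initial interval of almost surely positive length, or $\mathbb P_\nu(\{\emptyset\})\ge2/R$.*

**Proof.** Since $\mathbb P_\nu(\{\emptyset\})=1/\|f\|_2^2$, the identity follows from Theorem 4.1(i).

The sequence $D_{1/k}$ is nonincreasing and integer-valued, and $D_{1/k}$ is $\mathcal F_{1/k}$-measurable. By Blumenthal's zero-one law, its limit $d$ is deterministic, and $D\ge d$. If $d=1$, then almost surely $D_{1/k}=1$ for some $k$, and Theorem 3.1(ii) applies.

For $F_{n,1}$ and $0<t\le1/2$, Lemma 4.1 gives $f_t=1$ and $p_t=w_t^{S_t}$, hence $D_t=n$. Thus $d=R=n$ and $\mathbb P_\nu(\{\emptyset\})=1$. The identity filter covers $d=1$. $\square$

**Remark 6.1.** Invertibility cannot be dropped from Corollary 6.1, nor from the lower bounds of Theorem 4.1. Switch off the drift of $F_{n,1}$ after a time $\varepsilon\le1/2$. The output is still a Brownian motion, and $D\ge d=n$ a.s. Yet $E[A_1]\le n^2\varepsilon$ and $R\le e^{n^2\varepsilon}$, so both gaps tend to $0$ with $\varepsilon$.

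## References

Statement numbers for [14], [15] and [16] refer to the arXiv versions.

[1] J. Brossard, C. Leuridan: Chaînes de Markov constructives indexées par $\mathbb Z$. *Ann. Probab.* 35, 715–731 (2007).

[2] C. Dellacherie, P.-A. Meyer: *Probabilités et potentiel*, Chapitres I à IV. Hermann (1975).

[3] D. Feyel, A. S. Üstünel, M. Zakai: The realization of positive random variables via absolutely continuous transformations of measure on Wiener space. *Probab. Surveys* 3, 170–205 (2006).

[4] M. Fujisaki, G. Kallianpur, H. Kunita: Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.* 9, 19–40 (1972).

[5] T. Kailath, M. Zakai: Absolute continuity and Radon-Nikodym derivatives for certain measures relative to Wiener measure. *Ann. Math. Statist.* 42, 130–140 (1971).

[6] L. H. Koopmans: *The Spectral Analysis of Time Series*. Academic Press (1974).

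[7] R. Lassalle: Some applications of the Tsirelson spectral measures to noise filtering problems. arXiv:2307.00611 (2023).

[8] Y. Polyanskiy, H. V. Poor, S. Verdú: Minimum energy to send $k$ bits through the Gaussian channel with and without feedback. *IEEE Trans. Inform. Theory* 57, 4880–4902 (2011).

[9] D. Revuz, M. Yor: *Continuous Martingales and Brownian Motion*, 3rd edition. Springer (1999).

[10] J. P. M. Schalkwijk, T. Kailath: A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory* 12, 172–182 (1966).

[11] B. Tsirelson: An example of a stochastic differential equation having no strong solution. *Theory Probab. Appl.* 20, 416–418 (1975).

[12] B. Tsirelson: Scaling limit, noise, stability. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. 1840. Springer (2004).

[13] A. S. Üstünel: Entropy, invertibility and variational calculus of adapted shifts on Wiener space. *J. Funct. Anal.* 257, 3655–3689 (2009).

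[14] A. S. Üstünel: Persistence of invertibility in the Wiener space. arXiv:1005.5128 (2010).

[15] A. S. Üstünel: Entropic solution of the innovation conjecture of T. Kailath. *Kyoto J. Math.* 55, 555–566 (2015); arXiv:1305.5072.

[16] A. S. Üstünel, M. Zakai: Sufficient conditions for the invertibility of adapted perturbations of identity on the Wiener space. *Probab. Theory Relat. Fields* 139, 207–234 (2007); arXiv:math/0605433.

[17] W. M. Wonham: Some applications of stochastic differential equations to optimal nonlinear filtering. *SIAM J. Control* 2, 347–369 (1965).
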